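\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{rem}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\wm}{W_{\min}}

\begin{document}

\title{Second--Order Asymptotics of Commitment\\ over Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
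Winter, Nascimento and Imai showed that the commitment capacity $C$ of a
non--redundant discrete memoryless channel is its maximum equivocation. For such
channels with $C>0$, we study how far below $nC$ the longest message lies when
the channel is used $n$ times, noiseless interaction is free, and all errors are
at most $e^{-k}$, where $k\to\infty$ and $k=o(n)$. The answer depends on two
single--letter constants $\Gamma$ and $V$. If $\Gamma>0$, as for channels with
positive entries, the loss is $(1+o(1))\sqrt{2\Gamma nk}\,\log(n/k)$. If
$\Gamma=0<V$, it is $(1+o(1))\sqrt{2Vnk}$. If both vanish and the optimal input
distribution is unique, it is of order $k\log(n/k)$. In these cases we also
obtain the behaviour of the reliability function near capacity.

For $\Gamma>0$ and fixed errors below a sharp threshold, the loss is of order
$\sqrt n\log n$, so no finite dispersion describes it. We find its coefficient
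when binding is required in the stronger, extractable form and the concealing
error tends to zero sufficiently slowly.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Alice enters a design competition judged by Bob. Her entry has to be fixed today.
She does not want it seen before next month, and he does not want it revised once
she has heard what her rivals are doing. They have no notary, only a telephone and
a noisy line which is rented by the symbol. If each of them tolerates a risk of
$e^{-k}$, how long an entry can $n$ symbols protect?

This is the commitment problem of Blum~\cite{Blum}. Cr\'epeau and
Kilian~\cite{CK,Crepeau} discovered that noise solves it without computational
assumptions. Winter, Nascimento and Imai~\cite{WNI} answered our question to first
order: for a non--redundant channel the optimal rate is $C=\max H(X|Z)$.
Their code loses a term of order $n(k/n)^{1/8}\log(n/k)$ against $nC$, while their
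converse does not show that any loss is necessary. They left the trade--off between
rate and security open.

Since then, capacity has been reached by efficient protocols~\cite{IMNW} and by
list decoding~\cite{Hayashi}, and Hayashi and Warsi~\cite{HW} have given a detailed
converse for interactive protocols. Wu, Hayashi and Tomamichel~\cite{WHT} give
finite--length security bounds for a scheme built on linear codes. For correlated
sources, Tyagi and Watanabe~\cite{TW} proved a single--shot hypothesis testing bound
and a strong converse; for i.i.d.\ sources and fixed errors, a bound of that kind
lies within $O(\sqrt n)$ of the first--order term. Colomer, Deppe, Boche and
Winter~\cite{CDBW} connected commitment with deterministic identification. For the
latter task, packing arguments give upper and lower bounds on the dependence of the
rate on the errors~\cite{CDBW2,Liu}. We know of no earlier matching second--order
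bounds for commitment over discrete channels, even for the binary symmetric one.

Here we give such bounds, against arbitrary interactive protocols. The main
phenomenon is that Alice can usually alter about $\sqrt{nk}$ of her inputs with a
non--negligible chance of escaping notice. She is free to choose their positions,
and the protocol has to give up the entropy of this choice. That costs a
logarithmic factor more than the fluctuations of the equivocation.

Several ingredients are borrowed. The two rounds of hashing in our scheme are those
of Damg{\aa}rd, Kilian and Salvail~\cite{DKS}, in the form used for unfair channels
by Cr\'epeau, Dowsley and Nascimento~\cite{CDN}. The converse in~\cite{CDN} also
has the idea that a noisy copy of the input must determine the message. Drawing a
second opening from a posterior distribution is a folklore attack, and tilting the
channel is standard in moderate deviations, see e.g.~\cite{AW}. What we add are the
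optimal test for Bob, the matching attack, and a converse which compares one hybrid
experiment with both the honest and the cheating execution.

The results are stated in section~\ref{sec:def}. Their direct parts are proved in
section~\ref{sec:lower} and their converse parts in section~\ref{sec:upper}.
Examples and a discussion follow, and an appendix holds the auxiliary facts.

\section{Definitions and main result}
\label{sec:def}
Logarithms are natural. The channel $W:\cX\to\cZ$ has finite alphabets, output
distributions $W_x=W(\cdot|x)$ with supports $\cS_x$, and smallest positive entry
$\wm$. Throughout, $W$ is \emph{non--redundant}: no $W_x$ is a mixture of the
others. It is also \emph{non--trivial}: two of the supports intersect. Write $f(P)$
for $H(X|Z)$ under the input distribution $P$, so that $C=\max f>0$.

We use the model of~\cite{WNI}. Alice has a message $a\in\cA$ and private
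randomness $M$, and Bob has private randomness $N$. In the \emph{commit phase},
$n$ uses of $W$ are interleaved with a noiseless conversation of any finite number
of rounds, with transcript $T$. These variables are discrete, and we need no bound
on their size. Bob's view is $B=(Z^n,N,T)$. In the \emph{reveal phase} Alice
announces an \emph{opening} $(a,M)$, which Bob accepts or rejects as a function of
the opening and $B$. The protocol is \emph{$\epsilon$--concealing} if (A) holds,
and \emph{$\delta$--binding} if (B1) and (B2) hold:
\begin{itemize}
\item[(A)] Against honest Alice, for every strategy of Bob, his views under any two
messages have total variation distance at most $\epsilon$.
\item[(B1)] If both are honest, then for every message Bob rejects with probability
at most $\delta$.
\item[(B2)] Against honest Bob, for every strategy of Alice which ends with two
openings carrying different messages, both are accepted with probability at most
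$\delta$.
\end{itemize}
Let $K(n,\epsilon,\delta)$ be the supremum of $|\cA|$ over such protocols. Our
subject is the \emph{loss}
$$\Delta(n,\epsilon,\delta)=nC-\log K(n,\epsilon,\delta).$$

\begin{defi}
\label{defi:const}
Let $\cN_x=\{y\neq x:\cS_y\subseteq\cS_x\}$. Put $\gamma_x=0$ if $\cN_x$ is empty,
and otherwise
\begin{equation}
\label{eq:gamma}
\frac1{\gamma_x}=\min_{r}\sum_{z\in\cS_x}
\frac{\bigl(\sum_y r(y)W_y(z)-W_x(z)\bigr)^2}{W_x(z)},
\end{equation}
where $r$ ranges over distributions on $\cN_x$. (The minimum is positive by
non--redundancy.) With $\Pi$ the set of maximisers of $f$, let
$$\Gamma=\min_{P\in\Pi}\sum_xP(x)\gamma_x .$$
Let $V$ be the least value of $\operatorname{Var}\bigl[\log P_{X|Z}(X|Z)\bigr]$
among those $P\in\Pi$ which attain $\Gamma$.
\end{defi}

Call two inputs \emph{confusable} if their supports intersect. If the resulting
graph is connected, then $\Pi$ consists of one distribution, which is positive
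(lemma~\ref{lemma:opt}). In that case $\Gamma>0$ exactly when the support of some
input is contained in that of another.

\begin{thm}
\label{thm:main}
Let $W$ be non--redundant and non--trivial, and write
$\Delta=\Delta(n,e^{-k},e^{-k})$. As $k\to\infty$ and $n/k\to\infty$:
\begin{enumerate}
\item If $\Gamma>0$, then $\Delta=(1+o(1))\sqrt{2\Gamma nk}\,\log(n/k)$.
\item If $\Gamma=0<V$, then $\Delta=(1+o(1))\sqrt{2Vnk}$.
\item If $\Gamma=V=0$, then $\Delta\leq O\bigl(k\log(n/k)\bigr)$. If moreover the
variance in definition~\ref{defi:const} vanishes for every $P\in\Pi$, as it does
when $|\Pi|=1$, then $\Delta=\Theta\bigl(k\log(n/k)\bigr)$.
\end{enumerate}
\end{thm}

The \emph{reliability function} $E(R)$, asked for in~\cite{WNI}, is the supremum of
those $E$ for which $K(n,e^{-nE},e^{-nE})\geq e^{nR}$ for all large $n$.

\begin{cor}
\label{cor:rel}
As $D\downarrow0$,
$$E(C-D)\sim\frac{D^2}{8\Gamma\log^2(1/D)}\ \text{ if }\Gamma>0,\qquad
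E(C-D)\sim\frac{D^2}{2V}\ \text{ if }\Gamma=0<V.$$
Under all the hypotheses of part 3, $E(C-D)=\Theta\bigl(D/\log(1/D)\bigr)$.
\end{cor}
\begin{proof}
Take $k=nE$. By part 1, for each $\eta>0$, all small $E$ and all large $n$, the
ratio of $\Delta/n$ to $\sqrt{2\Gamma E}\log(1/E)$ is within $\eta$ of $1$. Since
$\Delta$ is monotone in $k$, we may invert this relation, in which
$\log(1/E)\sim2\log(1/D)$. The other parts are treated in the same way.
\end{proof}

For fixed errors we also consider a stronger form of binding, of the kind used
in~\cite{KWW}. A protocol is \emph{$\delta$--extractable} if it satisfies (B1) and
\begin{itemize}
\item[(B3)] There is a function $\hat a$ of the actual channel inputs and of $T$
such that, for every strategy of Alice, honest Bob accepts a message other than
$\hat a$ with probability at most $\delta$.
\end{itemize}
This implies (B2), because Alice can compute $\hat a$ and select, from two openings,
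one which differs from it. Let $\Delta_{\rm ext}\geq\Delta$ be the corresponding
loss, and $\Phi$ the standard normal distribution function.

\begin{thm}
\label{thm:fixed}
Let $W$ be non--redundant with $\Gamma>0$.
\begin{enumerate}
\item For fixed $\epsilon,\delta\in(0,1)$ with
$\epsilon+\delta+\sqrt{(1-\epsilon)\delta}<1$, we have
$\Delta(n,\epsilon,\delta)=\Theta(\sqrt n\log n)$.
\item For fixed $\delta\in(0,\frac12)$, and $\epsilon_n\to0$ with
$\log(1/\epsilon_n)=o(\log^2n)$,
$$\Delta_{\rm ext}(n,\epsilon_n,\delta)
=(1+o(1))\,\Phi^{-1}(1-\delta)\sqrt{\Gamma n}\,\log n.$$
\end{enumerate}
\end{thm}

The two theorems follow from propositions~\ref{prop:lower},
\ref{prop:upper} and~\ref{prop:upperfixed}.

\begin{rem}\normalfont
The threshold in part 1 is sharp: if
$\epsilon+\delta+\sqrt{(1-\epsilon)\delta}>1$, then $K=\infty$ for large $n$. In
this case there are a rational $\epsilon'\in(0,\epsilon)$ and $q\in[0,1]$ with
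$(1-\epsilon')(1-q)<\delta$ and $(1-\epsilon')q^2<\delta$.

The parties first toss a coin as in~\cite{Blum}. Alice commits to a random element
of a fixed cyclic group, using the extractable scheme of section~\ref{sec:lower}
with errors $o(1)$. Bob names another element and Alice opens hers; if this opening
fails, Bob will reject everything. The coin shows heads if the sum lies in a fixed
set of density $\epsilon'$. On heads Alice announces $a$, and Bob will accept only
that message. On tails he will accept the members of a secret set, which contains
each message independently with probability $q$. Bob cannot raise the probability
of heads above $\epsilon'+o(1)$, and Alice cannot raise that of an accepted tails
above $1-\epsilon'+o(1)$. So (A), (B1) and (B2) hold for any finite $\cA$.
\end{rem}

\section{A scheme meeting the second--order bound}
\label{sec:lower}
We begin with two functions which serve in both halves of the proof. Their
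properties are verified in lemmas~\ref{lemma:opt} and~\ref{lemma:score}. The symbol
$\E_y$ denotes expectation over $Z\sim W_y$.

On each component $\cX_j$ of the confusability graph, $f$ has a unique maximiser
$P_j$. It is positive on $\cX_j$, and we denote its value by $C_j\leq C$. For
$x\in\cX_j$ and $z\in\cS_x$, let $h(x,z)=-\log P_j(x|z)$, where $P_j(x|z)$ is the
posterior probability. Then
\begin{equation}
\label{eq:h}
\E_xh(x,Z)=C_j,\qquad\text{and we put}\quad v_x=\E_x\bigl(h(x,Z)-C_j\bigr)^2 .
\end{equation}

Next, let $r_x$ attain the minimum in~(\ref{eq:gamma}), and put
$\overline W_x=\sum_yr_x(y)W_y$. For $z\in\cS_x$ define the \emph{score}
$$u(x,z)=\gamma_x\left(\frac{\overline W_x(z)}{W_x(z)}-1\right),$$
which is read as $0$ if $\cN_x$ is empty. For $z\notin\cS_x$, let $u(x,z)$ be a
sufficiently large constant. Then
\begin{equation}
\label{eq:u}
\E_xu(x,Z)=0,\qquad \E_xu(x,Z)^2=\gamma_x,\qquad \E_yu(x,Z)\geq1\quad(y\neq x).
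\end{equation}
Thus every false input symbol raises the expected total score by at least one.

Fix a component for which $P=P_j$ attains $C$, $\Gamma$ and $V$. Let
$\cT\subseteq\cX_j^n$ be the class of a type which is within $1/n$ of $P$ in each
coordinate. Given sets $\cB(x^n)\subseteq\cZ^n$, an integer $1\leq t\leq n$ and
$d\geq0$, define
\begin{align*}
\pi_{\rm s}&=\max_{x^n\in\cT}\ \bigl(1-W^n_{x^n}(\cB(x^n))\bigr),\\
\pi_{\rm b}&=\max\bigl\{W^n_{y^n}(\cB(x^n)):
x^n\in\cT,\ y^n\in\cX^n,\ d_{\rm H}(x^n,y^n)>t\bigr\},\\
\pi_{\rm c}&=\max_{x^n\in\cT}\ W^n_{x^n}\Bigl\{\sum_ih(x_i,Z_i)<nC-d\Bigr\},
\end{align*}
where $d_{\rm H}$ is the Hamming distance.

\begin{prop}
\label{prop:scheme}
For $n\geq n_0(W)$ and $1\leq\kappa\leq n$ there is a protocol whose errors in
{\rm(A)}, {\rm(B1)} and {\rm(B3)} are at most $2\pi_{\rm c}+e^{-\kappa}$,
$\pi_{\rm s}$ and $\pi_{\rm b}+e^{-\kappa}$ respectively, and for which
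$$\log|\cA|\geq nC-d-t\log(n/t)-O(t+\kappa+\log n).$$
\end{prop}
\begin{proof}
Let $L_1$ and $L_2$ be the smallest powers of two with $L_1\geq(en|\cX|/t)^t$ and
$L_2\geq2n^2e^\kappa$. Put
$$p=2(n+1)^{|\cX|}L_1L_2\,e^{d-nC}.$$
Let $|\cA|$ be the largest power of two with $|\cA|p\leq e^{-2\kappa}$. This has the
required size; if there is none, the claim holds with a single message.

We use hash functions $g_1,g_2,g_3$ on $\cX^n$, with uniformly distributed values
in ranges of size $L_1$, $L_2$ and $|\cA|$. The values of $g_1$ are $n$--wise
independent, and those of $g_2$ and $g_3$ pairwise independent. Truncated random
polynomials over a binary field will do. The protocol follows~\cite{DKS,CDN}:
\begin{quote}
\emph{Commit phase:} Alice sends a uniform $X^n\in\cT$ through the channel. Bob
sends $g_1$, and Alice returns $g_1(X^n)$. Bob sends $g_2$, and Alice returns
$g_2(X^n)$. Finally Alice draws $g_3$ and sends it with $a\oplus g_3(X^n)$.

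\emph{Reveal phase:} Alice announces $a$ and $x^n$. Bob accepts if $x^n\in\cT$, her
three answers agree with $(a,x^n)$, and $Z^n\in\cB(x^n)$.
\end{quote}
The bound for (B1) is immediate.

For (B3), condition on the word $y^n$ which Alice really sent. The Hamming ball of
radius $t$ around it has at most $L_1$ points. The probability that $n$ of them
share a value of $g_1$ is at most
$$\binom{L_1}{n}L_1^{1-n}\leq\frac{L_1}{n!}\leq\frac{2(e|\cX|)^n}{n!}
\leq\frac12e^{-n}.$$
Otherwise fewer than $n$ points of the ball agree with her first answer. Two of
these collide under $g_2$ with probability at most $n^2/L_2\leq\frac12e^{-\kappa}$.
So, except with probability $e^{-\kappa}$, at most one point of the ball agrees
with both answers. Let $\hat a$ be the message which this point and her third
answer determine, and let $\hat a$ be arbitrary if there is no unique such point.
To open another message, Alice must then announce a word outside the ball. Given
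$y^n$, her choice is independent of $Z^n$, so it is accepted with probability at
most $\pi_{\rm b}$.

For (A), remove the event $\sum_ih(X_i,Z_i)<nC-d$, whose probability is at most
$\pi_{\rm c}$. The type of $\cT$ has divergence $O(n^{-2})$ from $P$, so type
counting gives $1/|\cT|\leq2(n+1)^{|\cX|}P^{\otimes n}(x^n)$ on $\cT$. Each
remaining pair $(x^n,z^n)$ therefore has probability at most
$$2(n+1)^{|\cX|}e^{d-nC}\,(PW)^{\otimes n}(z^n).$$
Let $B'$ be Bob's view before $g_3$ is sent. However he chooses $g_1$ and $g_2$, it
is determined by $Z^n$, $N$ and two answers with $L_1L_2$ possible values. Hence
the remaining measure $P'$ satisfies $\sum_{b'}\max_{x^n}P'(x^n,b')\leq p$. By
lemma~\ref{lemma:lhl}, replacing $g_3(X^n)$ by an independent uniform string
changes his final view by at most $\pi_{\rm c}+\frac12e^{-\kappa}$ in total
variation. After the replacement the view does not depend on $a$, and the triangle
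inequality finishes the proof.
\end{proof}

\begin{prop}
\label{prop:lower}
The upper bounds on the loss in theorems~\ref{thm:main} and~\ref{thm:fixed} hold,
and are attained by extractable protocols.
\end{prop}
\begin{proof}
Fix $\eta>0$, which is sent to $0$ at the end. When $\Gamma>0$ we use the test
\begin{equation}
\label{eq:test}
\cB(x^n)=\Bigl\{z^n:\sum_iu(x_i,z_i)\leq b\Bigr\},\qquad t=\lceil2b\rceil .
\end{equation}
On $\cT$ we have $\sum_i\gamma_{x_i}=n\Gamma+O(1)$ and $\sum_iv_{x_i}=nV+O(1)$.

\emph{Theorem~\ref{thm:main}.} Take $\kappa=2k$ and $d=(1+\eta)\sqrt{2Vnk}$. If
$V=0$, then $\pi_{\rm c}=0$. Otherwise the exponential Markov inequality with
parameter $\theta=\sqrt{2k/(Vn)}\to0$ gives
$$\log\pi_{\rm c}\leq-\theta d+(1+o(1))\theta^2nV/2=-(1+2\eta)k+o(k).$$

If $\Gamma>0$, take $b=(1+\eta)\sqrt{2\Gamma nk}$ and
$\theta=\sqrt{2k/(\Gamma n)}$. By~(\ref{eq:u}),
$$\log\E_xe^{\pm\theta u(x,Z)}=\theta^2\gamma_x/2+O(\theta^3),\qquad
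\log\E_ye^{-\theta u(x,Z)}\leq-\theta+O(\theta^2)\quad(y\neq x).$$
Consequently
$$\log\pi_{\rm s}\leq-\theta b+k+o(k),\qquad
\log\pi_{\rm b}\leq\theta b-(1-o(1))\theta t+k+o(k).$$
Since $\theta b=2(1+\eta)k$, both are at most $-(1+2\eta)k+o(k)$. All errors are
thus eventually below $e^{-k}$. The loss is dominated by
$$t\log(n/t)=(1+\eta+o(1))\sqrt{2\Gamma nk}\,\log(n/k).$$

If $\Gamma=0$, then $\cN_x$ is empty for all $x\in\cX_j$, so that
$W_y(\cS_x)\leq1-\wm$ for $y\neq x$. Take $\cB(x^n)=\prod_i\cS_{x_i}$ and
$t=\lceil2k/\wm\rceil$. Then $\pi_{\rm s}=0$ and $\pi_{\rm b}\leq e^{-2k}$, and the
loss is at most $d+O(k\log(n/k))$. This gives parts 2 and 3, in view of
\begin{equation}
\label{eq:orders}
k+\log n=o\bigl(k\log(n/k)\bigr),\qquad k\log(n/k)=o\bigl(\sqrt{nk}\bigr).
\end{equation}

\emph{Theorem~\ref{thm:fixed}.} The hypothesis of part 1 forces $\delta<\frac12$,
so it suffices to treat part 2. Let $\kappa=\max\{\log n,\log(3/\epsilon_n)\}$. By
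Hoeffding's inequality, $\pi_{\rm c}\leq e^{-\kappa}$ for some
$d=O(\sqrt{n\kappa})=o(\sqrt n\log n)$. Put $\psi=\Phi^{-1}(1-\delta)>0$, and
use~(\ref{eq:test}) with $b=(1+\eta)\psi\sqrt{\Gamma n}$.

If the true input is at distance $m$ from $x^n$, the total score is a sum of
independent bounded terms, with variance $n\Gamma+O(1+m)$. Its mean is at least
$m$, and is $0$ when $m=0$. Use the Berry--Esseen theorem for $m=0$ and for
$t<m\leq n^{3/4}$, and Chebyshev's inequality for $m>n^{3/4}$. We get
$$\max\{\pi_{\rm s},\pi_{\rm b}\}\leq\Phi\bigl(-(1+\eta)\psi\bigr)+o(1),$$
which is eventually below $\delta-e^{-\kappa}$. The loss is at most
$(1+o(1))\,b\log n$.
\end{proof}

\section{Upper bounding the message length}
\label{sec:upper}
Fix an $\epsilon$--concealing and $\delta$--binding protocol with $|\cA|\geq2$. Let
$A$ be a uniform message and $\Omega=(A,M)$. Let $\sH$ be the law of $(\Omega,B)$
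when both parties are honest. We write $\Acc$ and $\Rej$ for the events that
$\Omega$ is accepted or rejected. For $c>1$, let $\Leak_c$ be the event
$\sH(A|B)>c/|\cA|$.

By (A), the law of $(A,B)$ is $\epsilon$--close to the product of its marginals.
That product gives $\Leak_c$ probability at most $\sH(\Leak_c)/c$. Therefore
\begin{equation}
\label{eq:honest}
\sH(\Leak_c)\leq\frac{c\,\epsilon}{c-1},\qquad\sH(\Rej)\leq\delta .
\end{equation}

A \emph{hybrid experiment} $\sQ$ runs both honest programs but changes what lies
between them. Alice's symbol $X_i$ passes through a channel $R_i:\cX\to\cX$ and
becomes $Y_i$. This passes through a channel $W_i':\cX\to\cZ$, with $W'_i(\cdot|y)$
supported in $\cS_y$, and becomes $Z_i$. The pair $(R_i,W_i')$ may depend on
$Y^{i-1}$, and on nothing else. An outcome $(\Omega,Y^n,B)$ has probability
\begin{equation}
\label{eq:product}
F_{\rm A}(\Omega,T)\,F_{\rm B}(B)\prod_iR_i(Y_i|X_i)\,W_i'(Z_i|Y_i).
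\end{equation}
Here $X^n$ is a function of $(\Omega,T)$. The factor $F_{\rm A}$ is the prior
probability of $\Omega$ times the indicator that Alice's messages in $T$ follow her
program, and $F_{\rm B}$ is the same for $N$ and Bob. The law $\sH$ has the same
two factors, followed by $\prod_iW(Z_i|X_i)$.

Let $\widehat H$ be the conditional entropy of $Y$ given $Z$ under the joint type
of $(Y^n,Z^n)$. Define
$$\Lambda=\sum_i\log\frac{W_i'(Z_i|Y_i)}{W(Z_i|Y_i)},\qquad
\Xi=n\widehat H+\sum_i\log\frac{R_i(Y_i|X_i)\,W(Z_i|Y_i)}{W(Z_i|X_i)},$$
with $\Xi=\infty$ if a denominator vanishes. For thresholds $\lambda,\xi$ put
$$\rho=(n+1)^{|\cX||\cZ|}\,e^{\lambda+\xi}/|\cA|.$$
The first lemma says that, if $\rho$ is small, $Y^n$ and $T$ leave the message
undetermined. The second turns this into a violation of (B2).

\begin{lemma}
\label{lemma:list}
If $\cL(Y^n,T)$ is a list of at most $\ell$ messages, then
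$$\sQ\bigl(\{A\in\cL,\ \Lambda\leq\lambda,\ \Xi\leq\xi\}\setminus\Leak_c\bigr)
\leq c\,\ell\rho .$$
\end{lemma}
\begin{proof}
For fixed $z^n$ there are at most $(n+1)^{|\cX||\cZ|}$ joint types, each shared by
at most $e^{n\widehat H}$ words $y^n$~\cite{CsK}. So
$g(y^n|z^n)=(n+1)^{-|\cX||\cZ|}e^{-n\widehat H}$ sums to at most $1$ over $y^n$.
Consider the measure $\mathsf G=\sH(\Omega,B)\,g(Y^n|Z^n)$. Under it, the
conditional law of $A$ given $(Y^n,B)$ is $\sH(\cdot|B)$. Hence
$\mathsf G(\{A\in\cL\}\setminus\Leak_c)\leq c\ell/|\cA|$. By~(\ref{eq:product}), at
each outcome of positive $\sQ$--probability with $\Xi<\infty$ we have
$\sQ/\mathsf G=(n+1)^{|\cX||\cZ|}e^{\Lambda+\Xi}$.
\end{proof}

\begin{lemma}
\label{lemma:two}
Let $E\subseteq\Acc\cap\{\Lambda\leq\lambda,\ \Xi\leq\xi\}$ be an event. For all
$q\in[0,1]$, $\alpha>0$ and $c>1$,
\begin{equation}
\label{eq:master}
e^\lambda\delta+\alpha+\frac{c\rho}{\alpha}
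\geq2q\,\sQ(E)-q^2-q(2-q)\,\sQ(E\cap\Leak_c).
\end{equation}
In particular, if $E$ avoids $\Leak_2$ and $\sQ(E)^2\geq4e^\lambda\delta>0$, then
\begin{equation}
\label{eq:bound}
\log|\cA|\leq\xi+\lambda+4\log\frac2{\sQ(E)}+|\cX||\cZ|\log(n+1).
\end{equation}
\end{lemma}
\begin{proof}
By~(\ref{eq:product}), the conditional law of $\Omega$ given $(Y^n,B)$ is
proportional to $F_{\rm A}(\Omega,T)\prod_iR_i(Y_i|X_i)$. It depends only on
$(Y^n,T)$, and does not involve the $W_i'$. Adjoin a second, conditionally
independent sample $\Omega'=(A',M')$ from this law.

With every $W_i'$ replaced by $W$, the experiment is an attack which Alice can carry
out. She applies the $R_i$ herself, sends $Y^n$, and samples $\Omega'$ at the end.
By (B2), the event that $\Omega$ and $\Omega'$ are both accepted and $A\neq A'$ has
probability at most $\delta$ in this attack. (When $A=A'$, let her substitute any
opening of another message.) The density of $\sQ$ with respect to the attack is
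$e^\Lambda$. Writing $E'$ for the event $E$ with $\Omega'$ in place of $\Omega$, we
obtain
$$\sQ\bigl(E\cap E'\cap\{A\neq A'\}\bigr)\leq e^\lambda\delta .$$

Let $\cL=\{a:\sQ(a|Y^n,T)>\alpha\}$, a list of at most $1/\alpha$ messages. Given
$(Y^n,B)$, let $\mu_a$ be the conditional probability of $E\cap\{A=a\}$. Put
$\mu=\sum_a\mu_a$ and $\nu=\sum_{a\in\cL}\mu_a$. Since $\mu_a\leq\alpha$ outside
$\cL$, the conditional probability of $E\cap E'\cap\{A\neq A'\}$ is
$$\mu^2-\sum_a\mu_a^2\geq\mu^2-\nu^2-\alpha .$$
For $0\leq\nu\leq\mu\leq1$ we have
$$\mu^2-\nu^2\geq2q\mu-q^2-q(2-q)\nu .$$
Indeed, the difference of the two sides is concave in $\nu$, and equals $(\mu-q)^2$
at $\nu=0$ and $q^2(1-\mu)$ at $\nu=\mu$. Now take expectations. We have
$\E\mu=\sQ(E)$, and lemma~\ref{lemma:list} gives
$\E\nu\leq\sQ(E\cap\Leak_c)+c\rho/\alpha$. As $q(2-q)\leq1$, this
proves~(\ref{eq:master}).

For~(\ref{eq:bound}), choose $q=\sQ(E)$, $\alpha=q^2/4$ and $c=2$. This gives
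$\rho\geq q^4/16$.
\end{proof}

We now choose the hybrid. From here on we consider an arbitrary sequence of
protocols, and $O_P$, $o_P$ denote orders in $\sQ$--probability. Set
$$\bigl(\phi(x,z),\,w_x,\,\bar w\bigr)=
\begin{cases}
\bigl(u(x,z),\ \gamma_x,\ \Gamma\bigr)&\text{if }\Gamma>0,\\
\bigl(h(x,z)-\E_xh(x,Z),\ v_x,\ V\bigr)&\text{if }\Gamma=0<V.
\end{cases}$$
In both cases $\phi(x,Z)$ has mean $0$ and variance $w_x$ under $W_x$. Fix
$\eta\in(0,\frac12)$, and let $s>0$ and $\theta\geq0$ tend to $0$, with
$ns\to\infty$. Call step $i$ \emph{active} if
$$\sum_{l<i}w_{Y_l}<(1-\eta)n\bar w .$$
In an active step use
\begin{equation}
\label{eq:hybrid}
R_i(y|x)=\begin{cases}s\gamma_xr_x(y)&y\neq x,\\1-s\gamma_x&y=x,\end{cases}
\qquad W_i'(z|y)=W(z|y)\bigl(1-\theta\phi(y,z)\bigr).
\end{equation}
In the other steps use $Y_i=X_i$ and $W_i'=W$. Stopping in this way keeps the
hybrid close to the real experiments, however the protocol adapts its inputs.

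The active steps are $1,\ldots,\tau$ for some $\tau\leq n$, and
\begin{equation}
\label{eq:budget}
\sum_{i\leq\tau}w_{Y_i}\leq(1-\eta)n\bar w+O(1).
\end{equation}
We say that the budget is \emph{spent} if this sum is at least $(1-\eta)n\bar w$.
If it is not spent, then $\tau=n$.

Let $J$ be the number of steps with $Y_i\neq X_i$. Lemma~\ref{lemma:mart} gives
$J=s\sum_{i\leq\tau}\gamma_{X_i}+O_P(\sqrt{ns})$. In particular
$J=O_P(ns)=o_P(n)$, and hence
\begin{equation}
\label{eq:J}
J=s\sum_{i\leq\tau}\gamma_{Y_i}+o_P(ns),\qquad
\sum_{i\leq\tau}w_{X_i}=\sum_{i\leq\tau}w_{Y_i}+o_P(n).
\end{equation}

\begin{lemma}
\label{lemma:xi}
We have $\sQ\{\Xi\leq\xi\}\to1$ in each of the following situations.
\begin{enumerate}
\item $\Gamma>0$, $\theta\leq s$, $s\sqrt n$ is bounded away from $0$, and
$\xi=nC-(1-2\eta)\Gamma ns\log(1/s)$.
\item $\Gamma=0<V$, $\theta\sqrt n\to\infty$, $s=\theta/\sqrt{\log(1/\theta)}$, and
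$\xi=nC-(1-2\eta)Vn\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both situations $ns\to\infty$, and always
$Z_i\in\cS_{Y_i}\subseteq\cS_{X_i}$. In the sum defining $\Xi$, a step with
$Y_i=X_i$ contributes at most $0$, and any other step at most $\log s+O(1)$. So for
large $n$,
\begin{equation}
\label{eq:xi1}
\Xi\leq n\widehat H-J\bigl(\log(1/s)-O(1)\bigr)\leq n\widehat H .
\end{equation}
Each output belongs to a single component, so $e^{-h(\cdot,z)}$ is a probability
distribution. Gibbs' inequality, followed by~(\ref{eq:h}) and
lemma~\ref{lemma:mart}, gives
\begin{equation}
\label{eq:xi2}
n\widehat H\leq\sum_ih(Y_i,Z_i)
\leq nC-\theta\sum_{i\leq\tau}\E_{Y_i}\bigl[h(Y_i,Z)\phi(Y_i,Z)\bigr]+O_P(\sqrt n).
\end{equation}
Let $\widehat P$ be the type of $Y^n$. By lemma~\ref{lemma:mart}, the joint type of
$(Y^n,Z^n)$ is $\widehat P(y)W(z|y)+O(\theta)+O_P(n^{-1/2})$. By uniform continuity,
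\begin{equation}
\label{eq:xi3}
\widehat H=f(\widehat P)+o_P(1).
\end{equation}

\emph{Situation 1.} Here~(\ref{eq:xi2}) gives $n\widehat H\leq nC+O_P(ns)$. If the
budget is spent, then $J\geq(1-\eta)\Gamma ns-o_P(ns)$, and~(\ref{eq:xi1}) yields
the claim. If it is not, $\widehat P$ lies in the compact set
$\{P:\sum_xP(x)\gamma_x\leq(1-\eta)\Gamma\}$. This set misses $\Pi$, so on it
$f\leq C-\zeta$ for a constant $\zeta>0$. Then $\Xi\leq n(C-\zeta)+o_P(n)$, whereas
$\xi=nC-o(n)$.

\emph{Situation 2.} The expectation in~(\ref{eq:xi2}) is now $v_{Y_i}\geq0$. If the
budget is spent, then $\Xi\leq nC-(1-\eta)Vn\theta+O_P(\sqrt n)$, which suffices.
If it is not, $\widehat P$ lies in the compact set
$\{P:\sum_xP(x)v_x\leq(1-\eta)V\}$. By the definition of $V$ and
lemma~\ref{lemma:opt}, the functions $C-f(P)$ and $\sum_xP(x)\gamma_x$ have no
common zero there. So their maximum is at least a constant $\zeta>0$. If
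$C-f(\widehat P)\geq\zeta$, we conclude from~(\ref{eq:xi3}) as before. Otherwise
$J\geq\zeta ns-o_P(ns)$, and
$$\Xi\leq nC-(\zeta-o_P(1))\,ns\log(1/s)+O_P(\sqrt n).$$
This also suffices, because $s\log(1/s)/\theta\to\infty$.
\end{proof}

It remains to compare $\sQ$ with $\sH$. Let $\widetilde W_i$ be the composite
channel from $X_i$ to $Z_i$. For large $n$ its row $x$ has support exactly $\cS_x$.
In an active step,
\begin{equation}
\label{eq:composite}
\widetilde W_i(z|x)=W(z|x)\bigl(1+su(x,z)-\theta\phi(x,z)+O(s\theta)\bigr).
\end{equation}
Put $\Lambda'=\sum_i\log\bigl(\widetilde W_i(Z_i|X_i)/W(Z_i|X_i)\bigr)$. The measure
$e^{-\Lambda'}\sQ$ describes an experiment in which $Z_i$ is drawn from $W_{X_i}$,
and then $Y_i$ is drawn without being shown to either program. Thus
\begin{equation}
\label{eq:change}
\sH(F)=\E_{\sQ}\bigl[e^{-\Lambda'}1_F\bigr]
\qquad\text{for every event $F$ determined by }(\Omega,B).
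\end{equation}

\begin{prop}
\label{prop:upper}
The lower bounds on the loss in theorem~\ref{thm:main} hold.
\end{prop}
\begin{proof}
\emph{Parts 1 and 2.} Let $\theta=\sqrt{2k/(n\bar w)}$. Take $s=2\theta$ in part 1
and $s=\theta/\sqrt{\log(1/\theta)}$ in part 2. In active steps,
$W_i'/W=1-\theta\phi$. By~(\ref{eq:composite}),
$\widetilde W_i/W=1\pm\theta\phi+o(\theta)$, with the plus sign in part 1. So the
hybrid is equally far from the attack and from the honest execution.

By~(\ref{eq:taylor}), an active step adds to $\Lambda$ a term of size $O(\theta)$
whose mean, given the past and $Y_i$, is $\theta^2w_{Y_i}/2+o(\theta^2)$. The same
holds for $\Lambda'$ with $X_i$ in place of $Y_i$. Inactive steps add nothing.
Since $n\bar w\theta^2/2=k$, equations~(\ref{eq:budget}) and~(\ref{eq:J}) and
lemma~\ref{lemma:mart} give
$$\max\{\Lambda,\Lambda'\}\leq(1-\eta)k+o_P(k).$$
Take $\lambda=(1-\eta/2)k$. By~(\ref{eq:honest}) and~(\ref{eq:change}),
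$$\sQ(\Rej\cup\Leak_2)\leq\sQ\{\Lambda'>\lambda\}+3e^{\lambda-k}\to0 .$$
With $\xi$ from lemma~\ref{lemma:xi}, the event
$E=(\Acc\setminus\Leak_2)\cap\{\Lambda\leq\lambda,\ \Xi\leq\xi\}$ therefore has
probability tending to $1$, while $e^\lambda\delta\to0$. By~(\ref{eq:bound}),
$\log|\cA|\leq\xi+O(k+\log n)$. In the two parts,
$$nC-\xi=(1-2\eta+o(1))\sqrt{2\Gamma nk}\,\log(n/k)
\quad\text{and}\quad nC-\xi=(1-2\eta)\sqrt{2Vnk},$$
respectively. Use~(\ref{eq:orders}) and let $\eta\to0$.

\emph{Part 3.} Call a component optimal if $C_j=C$. The hypothesis says that
$h\equiv C$ on all optimal components. We use a different hybrid, with
$s=\wm k/(8n)$ and no stopping. As $C>0$, each $x$ in an optimal component is
confusable with some $\bar x\neq x$. Let $R_i$ replace such an $x$ by $\bar x$ with
probability $s$, and leave the letters of other components alone. Let $W_i'=W$, so
that $\Lambda=0$.

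Let $\sQ^\circ$ be the experiment in which the law of $(Y_i,Z_i)$ given $X_i$ is
conditioned, at each step, on $Z_i\in\cS_{X_i}$. Each conditioning event has
probability at least $1-s$, and the resulting channel from $X_i$ to $Z_i$ is
entrywise at most $(1+2s/\wm)W$. The product form~(\ref{eq:product}) gives
$$\sQ\geq(1-s)^n\sQ^\circ\geq e^{-k/4}\sQ^\circ,\qquad
\sQ^\circ(\Rej\cup\Leak_2)\leq e^{k/4}\cdot3e^{-k}.$$

Put $L=\log(\wm/s)=\log(8n/k)$. As in~(\ref{eq:xi1}) and~(\ref{eq:xi2}), under
$\sQ^\circ$ we have $\Xi\leq nC+\sum_iD_i$, where
$$D_i=h(Y_i,Z_i)-C-L\cdot1\{Y_i\neq X_i\}.$$
Condition on the past and on $X_i$. If $X_i$ is in an optimal component, it is
replaced with probability at least $s\wm$, so $\E e^{D_i/L}\leq1-s\wm/2$. In any
other component, $\E e^{D_i/L}=1-(C-C_j)/L+O(L^{-2})$. This eventually obeys the
same bound, because $L\to\infty$ and $sL\to0$. Multiplying these bounds and using
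Markov's inequality,
$$\sQ^\circ\{\Xi>\xi\}\leq e^{-ns\wm/4}\to0\qquad\text{for }\xi=nC-ns\wm L/4 .$$
Hence $E=(\Acc\setminus\Leak_2)\cap\{\Xi\leq\xi\}$ eventually has
$\sQ(E)\geq\frac12e^{-k/4}$. Then~(\ref{eq:bound}) applies with $\lambda=0$, and
$$\log|\cA|\leq nC-\frac{\wm^2}{32}\,k\log\frac{8n}k+O(k+\log n).$$
By~(\ref{eq:orders}), the last term is negligible.
\end{proof}

\begin{prop}
\label{prop:upperfixed}
The lower bounds on the loss in theorem~\ref{thm:fixed} hold.
\end{prop}
\begin{proof}
Use~(\ref{eq:hybrid}) with $\theta=0$ and $s=s_0/\sqrt n$, for a constant $s_0>0$.
Then $\Lambda=0$, and we take $\lambda=0$. Lemma~\ref{lemma:xi} applies, with
$$\xi=nC-\tfrac12(1-2\eta+o(1))\,s_0\Gamma\sqrt n\log n .$$

\emph{Part 1.} Take $\eta=\frac14$. By~(\ref{eq:taylor}),
$\E_\sQ\Lambda'=O(s_0^2)$. By~(\ref{eq:change}) and Pinsker's inequality, the law
of $(\Omega,B)$ under $\sQ$ is within $O(s_0)$ of $\sH$. Apply~(\ref{eq:master})
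with $E=\Acc\cap\{\Xi\leq\xi\}$ and $q=(1-\epsilon-\delta)/(1-\epsilon)$.
By~(\ref{eq:honest}), up to an error $O(s_0+1/c)+o(1)$ its right side is at least
$$2q(1-\delta)-q^2-q(2-q)\epsilon=\frac{(1-\epsilon-\delta)^2}{1-\epsilon}.$$
By hypothesis this exceeds $\delta$. So we can fix $s_0$, $1/c$ and $\alpha$ small
enough that the right side of~(\ref{eq:master}) eventually exceeds
$\delta+2\alpha$. Then $\rho\geq\alpha^2/c$, that is,
$\log|\cA|\leq\xi+O(\log n)$.

\emph{Part 2.} Take $s_0=2\psi/\sqrt\Gamma$, where $\psi=\Phi^{-1}(1-\delta)$, and
put $\sigma=2\psi\sqrt{1-\eta}$. Fix a letter $x_0$ with $\gamma_{x_0}>0$. If the
budget is unspent when the protocol ends, append active steps with $X_i=x_0$,
unseen by either party. Stop when the budget is spent or after
$\lceil2n\Gamma/\gamma_{x_0}\rceil$ such steps. With probability tending to $1$,
the budget is then spent.

Let $\Lambda''$ be $\Lambda'$ with these steps included; it still
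satisfies~(\ref{eq:change}). Its increments are $O(n^{-1/2})$. The
estimates~(\ref{eq:budget}) and~(\ref{eq:J}) extend to the added steps, so
by~(\ref{eq:taylor}) the conditional means sum to $\sigma^2/2+o_P(1)$ and the
conditional variances to $\sigma^2+o_P(1)$. By lemma~\ref{lemma:mart}, $\Lambda''$
converges in law to a normal variable with this mean and variance.

For any event $F$ determined by $(\Omega,B)$ and any real $m$,
equation~(\ref{eq:change}) gives
$$\sQ(F)-e^m\sH(F)\leq\E_\sQ\bigl(1-e^{m-\Lambda''}\bigr)_+
\longrightarrow\Phi\Bigl(\frac\sigma2-\frac m\sigma\Bigr)
-e^m\Phi\Bigl(-\frac\sigma2-\frac m\sigma\Bigr).$$
For $F=\Leak_2$ we have $\sH(F)\leq2\epsilon_n\to0$. Since $m$ may be arbitrarily
large, $\sQ(\Leak_2)\to0$. For $F=\Rej$, take $m=\sigma\psi-\sigma^2/2$, so that
the last term is $e^m\delta$. This gives
$$\limsup\sQ(\Rej)\leq\Phi(\sigma-\psi)<\Phi(\psi)=1-\delta .$$
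As $\theta=0$, the hybrid is itself an attack by Alice, and (B3) gives
$\sQ(\Acc\cap\{A\neq\hat a\})\leq\delta$. So the event
$\{A=\hat a,\ \Xi\leq\xi\}\setminus\Leak_2$ has probability bounded away from $0$.
Lemma~\ref{lemma:list} with $\cL=\{\hat a\}$ yields
$\log|\cA|\leq\xi+O(\log n)$. Finally let $\eta\to0$.
\end{proof}

\section{Examples}
\label{sec:examples}
In each example the confusability graph is connected, and $\Delta$ is as in
theorem~\ref{thm:main}.

\medskip\noindent
{\bf 1. Binary symmetric channel.} Let the crossover probability be
$p\in(0,\frac12)$. The optimal input is uniform, $C=H(p,1-p)$, and
$\Gamma=\gamma_0=\gamma_1=p(1-p)/(1-2p)^2$. Hence
$$\Delta\sim\frac{\sqrt{2p(1-p)\,nk}}{1-2p}\,\log\frac nk .$$
The capacity increases to $\log2$ as $p\to\frac12$, although the channel with
$p=\frac12$ is useless. The second--order coefficient reflects this by diverging.

\medskip\noindent
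{\bf 2. A channel with nested supports.} Take $W_0=(\frac12,\frac12)$ and
$W_1=(1,0)$, the third example of~\cite{WNI}. Its optimal input has
$P(0)=1-1/\sqrt5$. Alice can send $1$ and later claim $0$ without ever being
contradicted outright, but she cannot do the reverse. Accordingly $\gamma_0=1$ and
$\gamma_1=0$, and part 1 applies with $\Gamma=1-1/\sqrt5$.

\medskip\noindent
{\bf 3. Binary erasure channel.} With erasure probability $p\in(0,1)$, neither
support contains the other. Here $C=p\log2$, $\Gamma=0$ and $V=p(1-p)\log^22$, so
$\Delta\sim\sqrt{2p(1-p)nk}\,\log2$. The dominant cost is now that of concealing.

\medskip\noindent
{\bf 4. The cyclic channel.} Let $Z$ be uniform on $\{X,X+1\}$ modulo $4$, as
in~\cite[Remark 6]{WNI}. Every output leaves two equally likely inputs, so
$C=\log2$ and $\Gamma=V=0$. The loss is only $\Theta(k\log(n/k))$.

\section{Discussion}
\label{sec:discussion}
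The capacity formula is proved in~\cite{WNI} with an Alice who is honest throughout
the commit phase. Our second--order converse for $\Gamma>0$ lets her perturb her
inputs. One projection, that in~(\ref{eq:gamma}), supplies both her perturbation
and Bob's test, which is why the constants agree. The converse needs concealment
only against a Bob who follows the protocol, while the scheme provides it against
every Bob.

Some questions remain. In part 3 of theorem~\ref{thm:main} we have the order but
not the constant, and the lower bound excludes channels with a further optimal
component of positive variance. At fixed errors, we have the coefficient only under
(B3) and with vanishing $\epsilon$. Our scheme uses two challenges from Bob, and we
do not know whether a silent Bob can reach the same constants. Lastly,
corollary~\ref{cor:rel} describes the reliability function only near capacity.

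\appendix
\section{Auxiliary facts}

\begin{lemma}
\label{lemma:opt}
On each component $\cX_j$, the function $f$ has a unique maximiser $P_j$. It is
positive and satisfies~(\ref{eq:h}). The set $\Pi$ is the convex hull of those $P_j$
with $C_j=C$. For $P\in\Pi$, the variance in definition~\ref{defi:const} equals
$\sum_xP(x)v_x$. Some $P_j$ attains $C$, $\Gamma$ and $V$ simultaneously.
\end{lemma}
\begin{proof}
Suppose a maximiser $P$ on $\cX_j$ is not positive. By connectedness there are $x$
with $P(x)=0$ and $z\in\cS_x$ with $(PW)(z)>0$. Mix in the point mass at $x$ with
weight $s$. This cannot increase the posterior probabilities of the other letters,
so the new equivocation is at least
$$(1-s)f(P)+sW_x(z)\log\frac{(1-s)(PW)(z)}{sW_x(z)}.$$
For small $s$ this exceeds $f(P)$, a contradiction.

At a positive maximiser the partial derivatives
$\partial f/\partial P(x)=\E_xh(x,Z)$ are all equal. Their $P$--average is $C_j$,
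which proves~(\ref{eq:h}). For any $P'$ on $\cX_j$ it follows that
$$C_j-f(P')=\sum_z(P'W)(z)\,D\bigl(P'(\cdot|z)\,\|\,P(\cdot|z)\bigr).$$
A second maximiser, also positive, must therefore have the same posteriors. Then
$P'(x)/P(x)$ agrees on confusable letters, so $P'=P$.

The output identifies the component, so $f$ is affine under mixing distributions on
different components. This gives the description of $\Pi$. Every $P\in\Pi$ has
posteriors $e^{-h}$, and $\E_xh(x,Z)=C$ on its support, which gives the formula for
the variance. Both minimisations in definition~\ref{defi:const} are thus linear,
the first over $\Pi$ and the second over a face of it. A vertex attains both.
\end{proof}

\begin{lemma}
\label{lemma:score}
The score satisfies~(\ref{eq:u}).
\end{lemma}
\begin{proof}
The two identities follow directly from the definitions. For the inequality, use
the inner product $\langle F,G\rangle=\sum_{z\in\cS_x}F(z)G(z)/W_x(z)$. If
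$y\in\cN_x$, then $\overline W_x$ is the point nearest to $W_x$ in a convex set
containing $W_y$. So $\langle W_y-\overline W_x,\overline W_x-W_x\rangle\geq0$, and
$$\E_yu(x,Z)=\gamma_x\langle W_y-W_x,\overline W_x-W_x\rangle
\geq\gamma_x\langle\overline W_x-W_x,\overline W_x-W_x\rangle=1.$$
Any other $y\neq x$ puts mass at least $\wm$ outside $\cS_x$, where $u$ can be
chosen as large as necessary.
\end{proof}

If $P'=(1+\chi)P$ and $P$ are probability distributions on a finite set, and
$\|\chi\|_\infty\leq\frac12$, then $\E_P\chi=0$, and Taylor's formula gives
\begin{equation}
\label{eq:taylor}
\begin{split}
\E_{P'}\log(1+\chi)&=\tfrac12\E_P\chi^2+O(\|\chi\|_\infty^3),\\
\operatorname{Var}_{P'}\log(1+\chi)&=\E_P\chi^2+O(\|\chi\|_\infty^3).
\end{split}
\end{equation}
The last two lemmas are standard.

\begin{lemma}[see \cite{HH}]
\label{lemma:mart}
For each $n$, let $S_n$ be a finite sum of bounded adapted random variables, each
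with its conditional mean given the past subtracted. Let $V_n$ be the sum of their
conditional variances. Then $\E S_n^2=\E V_n$, so $S_n=O_P(\sqrt{\E V_n})$. If the
summands are bounded by constants tending to $0$, and $V_n$ tends in probability to
a constant $\sigma^2$, then $S_n$ converges in law to a centred normal variable of
variance $\sigma^2$.
\end{lemma}

\begin{lemma}[Leftover hash lemma, see \cite{Renner}]
\label{lemma:lhl}
Let $P'$ be a measure of mass at most $1$ on pairs $(X,B')$, with
$\sum_{b'}\max_xP'(x,b')\leq p$. Let $g$ be drawn independently from a
two--universal family with range $\cA$. Then the measure of $(g(X),g,B')$ is within
$\ell_1$--distance $\sqrt{|\cA|p}$ of the product of the uniform distribution on
$\cA$ with the measure of $(g,B')$.
\end{lemma}

\end{document}
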